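# MUMBRL: Multilevel Model-Based RL with Optimal Regret at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-based reinforcement learning (MBRL) for unknown dynamics in a reproducing kernel Hilbert space (RKHS) with Gaussian process noise. For $N$ episodes of length $T$, Sukhija et al. (2025) bound the regret of SOMBRL by $O(T^3\Gamma^{3/2}\sqrt N)$, where $\Gamma$ is the maximum information gain. We introduce **Mu**ltilevel **MBRL** (MUMBRL), which also plans in a single mean model with an intrinsic reward. Under the same assumptions, its regret is $\tilde O(\Gamma\sqrt{NT}+T\Gamma^2)$. For Hölder kernels and bounded controls, this improves to $\tilde O(\sqrt{DNT}+TD)$, where $D=O(1+\Gamma)$ can be polynomially smaller than $\Gamma$. For stationary kernels with a regular, monotone spectral density, we determine the minimax regret up to logarithms, **jointly in $N$ and $T$** and also **without resets**.

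## 1 Introduction

A model-based agent fits the dynamics to its data and plans in the fitted model. SOMBRL (Sukhija et al., 2025) makes such an agent explore by adding the model's uncertainty to the reward, which avoids optimizing over a set of models. Its regret bound, however, is cubic in the horizon and is superlinear in $N$ for many Matérn kernels. We ask what the correct dependence on $N$ and $T$ is, and whether this kind of planning attains it.

**Related Works** Kakade et al. (2020) obtain a bound linear in $\Gamma$ by optimizing over models, and ask for the sharp horizon dependence. Flynn et al. (2026) reach $\sqrt\Gamma$ for Bayesian regret. The closest work is that of Hu and Simchi-Levi (2026a), who find the minimax exponent of $N$, at a fixed horizon, for MDPs with Sobolev transition densities. They show that bounded state densities and a shared norm budget push the regret below the kernel-bandit rate. Both isotropic Matérn exponents below first appear in their paper. Appendix A gives further credit.

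**Contributions**

1. We give a kernel estimator whose confidence widths depend on a $D$-dimensional subspace. It amplifies the approximation error of that subspace only logarithmically, for any fixed design.
2. We improve the rates of SOMBRL in the finite-horizon, discounted and nonepisodic settings (Table 1). The leading horizon factor drops from $T^3$ to $\sqrt T$.
3. We prove matching lower bounds, uniform in $N$ and $T$, given by an explicit formula in the spectral density.

| | Finite horizon | Nonepisodic, $N$ steps |
|---|---|---|
| Sukhija et al. (2025) | $T^3\Gamma^{3/2}\sqrt N$ | $\Gamma^{3/2}\sqrt N$ |
| Kakade et al. (2020) | $T^{3/2}\sqrt{\Gamma(\Gamma+T)N}$ | – |
| Sukhija et al. (2024) | – | $\Gamma\sqrt N$ |
| Flynn et al. (2026), Bayesian | $T^{3/2}\sqrt{\Gamma N}$ | – |
| **Ours**, any bounded kernel | $\Gamma\sqrt{NT}+T\Gamma^2$ | $\Gamma\sqrt N$ |
| **Ours**, Hölder kernel | $\sqrt{ND^0_N}+\sqrt{NTD^1_{NT}}+TD^1_{NT}$ | $\sqrt{ND^1_N}$ |

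*Table 1: Regret up to logarithms, for a fixed kernel, norm bound and noise level. $\Gamma$ is evaluated at the total number of steps. Our constants are exponential in the signal-to-noise ratio, which is unavoidable for $\sqrt T$ scaling (Proposition 5.10).*

## 2 Problem Setting

The system is $x_{t+1}=f^*(z_t)+w_t$, where $z_t=(x_t,u_t)\in\mathbb R^{d_x}\times\mathcal U$ and $\mathcal U\subseteq\mathbb R^{d_u}$. Put $d=d_x+d_u$. The agent knows the initial state $x_0$, the reward $r$, and a class $\Pi$ of stationary, possibly randomized policies. All maps and selections are taken to be measurable.

**Task** Let $T\ge2$ and $J(\pi)=\mathbb E_\pi\sum_{t<T}r(z_t)$. In episode $i$, the agent runs a policy $\pi_i\in\Pi$ and observes all $T$ transitions. Its regret is
$$R_N=\sum_{i\le N}\Big(\sup_{\Pi}J-J(\pi_i)\Big).$$
The discounted setting uses $J_\gamma(\pi)=\mathbb E_\pi\sum_t\gamma^tr(z_t)$ in place of $J$. In the nonepisodic setting there is one trajectory and
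$$R_N=\sum_{t<N}\Big(\sup_\Pi J_{\rm avg}-r(z_t)\Big),$$
where $J_{\rm avg}$ is the long-run average reward.

## 3 Exploration Strategies in MBRL

**Optimistic exploration** The agent maximizes the return over a confidence set of models, or adds a bonus that covers this set, as SOMBRL does. On adaptively collected data, kernel confidence intervals carry a factor $\sqrt\Gamma$ that cannot be removed in general (Hu and Simchi-Levi, 2026b).

**Phased exploration** If the inputs within a phase do not depend on the observation noise, this factor becomes logarithmic (Valko et al., 2013; Li and Scarlett, 2022). In a dynamical system, each observation is also part of the next input, so the independence fails. Moreover, the usual intervals cover the worst-case bias at every state at once. After the first step, only its average over a Gaussian state matters.

## 4 MUMBRL: Multilevel MBRL

Let $\mathcal H$ be the RKHS of a kernel $k$, with norm $\|\cdot\|$ and feature map $\varphi(z)=k(z,\cdot)$. Units and parameters are fixed in Section 5.1. In those units, $f^*$ takes values in a known box $Y$.

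**Model** Fix a finite-dimensional subspace $E\subseteq\mathcal H$, with orthogonal projection $P$ and $P^\perp=I-P$. Given $q$ inputs with scalar labels $y\in\mathbb R^q$, let $X:\mathcal H\to\mathbb R^q$ be evaluation at the inputs. For $l=0,\dots,\iota$, define
$$V_l=X^*X+P+2^lP^\perp,\qquad S_l=(PV_l^{-1}|_E)^{-1},\qquad L_l=V_l^{-1}S_l:E\to\mathcal H.$$
With $L_{-1}=0$ and $\|h\|_V^2=\langle h,Vh\rangle$, the estimate and its uncertainty are
$$\hat f=\sum_{l=0}^{\iota}(L_l-L_{l-1})PV_l^{-1}X^*y,\qquad s(v)=\sum_{l=0}^\iota s_l(v),\qquad s_l(v)=\|PV_l^{-1}v\|_{S_l}.\tag{1}$$
We write $s(z)=s(\varphi(z))$. It does not depend on the labels.

Level $l$ is Gaussian process regression with the prior variance on $E^\perp$ multiplied by $2^{-l}$. The quantity $s_l(z)^2$ is the part of the posterior variance that would disappear if the component in $E$ were revealed.

**Planning** We keep two datasets, indexed by $j=0$ for time $t=0$ and $j=1$ for times $t\ge1$. Each has its own subspace $E_j$, mean model and bonus. At time $t$, the symbols $\mu$ and $b_i$ refer to the corresponding dataset.

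Initially $\mu=0$. Phase $m=1,2,\dots$ has $n=2^{m-1}$ episodes and starts with empty datasets. In its $i$th episode, the agent does the following.

1. From the inputs stored so far, compute $b_i=\min\{1,H_js^2\}$.
2. Find $\pi_i\in\Pi$ that maximizes, to within $\epsilon$,
$$F_i(\pi)=\frac1T\,\mathbb E_{\pi,\mu}\sum_{t<T}\big[r(z_t)+\lambda_tb_i(z_t)\big],\qquad \lambda_0=\frac1{T\epsilon},\quad\lambda_t=\frac1\epsilon\ \ (t\ge1).\tag{2}$$
The expectation is under $x_{t+1}=\mu(z_t)+w_t$.
3. Run $\pi_i$. Draw an offset $o$ uniformly from $\{0,\dots,\tau-1\}$ and store the transitions $(z_t,x_{t+1})$ with $t\equiv o\pmod\tau$.

At the end of the phase, let $i^*$ minimize $F_i(\pi_i)$. Refit each coordinate of $\mu$ by (1), using the data stored before episode $i^*$, and clip the result to $Y$.

Thus MUMBRL solves one planning problem per episode and refits its mean $O(\log N)$ times.

## 5 Theoretical Results

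### 5.1 Assumptions

Our two assumptions are those of the finite-horizon theorem of Sukhija et al. (2025), without their continuity requirements.

**Assumption 5.1.** The reward lies in $[0,R_{\max}]$, and the $w_t$ are i.i.d. $\mathcal N(0,\sigma^2I)$.

**Assumption 5.2.** Each coordinate of $f^*$ has RKHS norm at most $B$, and $k(z,z)\le\sigma_{\max}$.

Divide states by $\sigma$ and rewards by $R_{\max}$, and replace $k$ by $B^2k/\sigma^2$. We may then take
$$\sigma=R_{\max}=B=1,\qquad k(z,z)\le\kappa,\qquad Y=[-\sqrt\kappa,\sqrt\kappa]^{d_x},$$
where $\kappa=\max\{1,B^2\sigma_{\max}/\sigma^2\}$ in the original units. Let $\Gamma_n=\sup\frac12\log\det(I+K)$, over Gram matrices $K$ of $n$ inputs, with repetitions allowed. The rescaling multiplies $\Gamma_n$ by at most $\max\{1,B^2\}$.

The first step and the later steps call for different seminorms:
$$\|g\|_{(0)}=\sup_u|g(x_0,u)|,\qquad \|g\|_{(1)}^2=\sup_{y\in Y}\sup_\pi\ \mathbb E_{x\sim\mathcal N(y,I),\,u\sim\pi(x)}\,g(x,u)^2,$$
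where $\pi$ ranges over all policies.

**Definition 5.3.** The *critical dimension* $D_n^j$ is the least integer $D\ge1$ for which some subspace $E$ of dimension at most $D$ satisfies
$$\|g\|_{(j)}^2\le\frac Dn\|g\|^2\quad\text{for all }g\in E^\perp.$$
The *entropy* $h_n$ is the logarithm of the size of the smallest finite set $\mathcal C\subset\mathcal H$ with $\|\operatorname{dist}(\varphi(\cdot),\mathcal C)\|_{(j)}^2\le1/n$ for both $j$. It is infinite if no such set exists.

Both quantities are nondecreasing in $n$.

**Lemma 5.4.** Always $D_n^j\le1+12\kappa\Gamma_n$. If $\varphi$ is Hölder continuous and $\mathcal U$ is bounded, then $h_n=O(\log 2n)$.

Let $\Phi$ be the standard normal distribution function and $\alpha=2\Phi(-\sqrt{\kappa d_x})$. Fix $\delta\in(0,1)$. In a phase of $n$ episodes, put $n_0=n$, $n_1=nT$ and $D_j=D^j_{n_j}$, and let $E_j$ be a subspace attaining $D_j$. Set
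$$\iota=\Big\lceil\log_2\frac{4\kappa n_1}{\delta}\Big\rceil,\quad \tau=\Big\lceil\frac{3\iota}\alpha\Big\rceil+1,\quad H_j=\min\{D_j,h_{n_j}\}+\iota,\quad G_j=\iota^5H_jD_j,$$
$$\epsilon=\sqrt{\frac{G_0}{nT^2}}+\sqrt{\frac{G_1}{nT}}+\frac{G_1}n.\tag{3}$$
Unless stated otherwise, $C$ denotes constants that depend only on $\kappa$ and $d_x$.

### 5.2 Regret bounds

**Theorem 5.5 (Finite horizon setting).** Under Assumptions 5.1 and 5.2, with probability at least $1-\delta$, MUMBRL satisfies for all $N$
$$R_N\le C\Big(\sqrt{NG_0}+\sqrt{NTG_1}+\iota TG_1\Big),$$
where $\iota,G_0,G_1$ are evaluated at $n=N$. The reward may also depend on $t$.

*Proof Sketch:* The noise makes the system forget its state, so the stored labels are almost independent of the choice of inputs. The error of (1) is then bounded by the bonus plus a function that is small in $\|\cdot\|_{(j)}$. Gaussian smoothing also makes the expected bonus in the model comparable to that on the true system, up to the fourth power of the model error. An induction over phases shows that the model becomes accurate on all nearly optimal policies.

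By Lemma 5.4, we get $R_N=\tilde O(\Gamma_{NT}\sqrt{NT}+T\Gamma_{NT}^2)$ for every kernel, reading $\Gamma$ as at least $1$. For Hölder kernels and bounded controls,
$$R_N=\tilde O\Big(\sqrt{ND^0_N}+\sqrt{NTD^1_{NT}}+TD^1_{NT}\Big).$$

**Corollary 5.6 (Discounted setting).** Given $N$, run MUMBRL with rewards $\gamma^tr$ and $T=\lceil\frac1{1-\gamma}\log\frac{3N}{1-\gamma}\rceil$. Its discounted regret exceeds the bound of Theorem 5.5 by at most $1$.

Indeed, truncation changes each return by at most $\gamma^T/(1-\gamma)\le1/(3N)$.

**Theorem 5.7 (Nonepisodic setting).** Under Assumptions 5.1 and 5.2, the variant of MUMBRL in Appendix B.4 satisfies, with probability at least $1-2\delta$ and for all $N$,
$$R_N\le C\iota\sqrt{NG_1},$$
where $\iota,G_1$ are evaluated at $n_1=N$. If the state is reset at prescribed times, each reset adds at most $C\iota$.

Unlike the nonepisodic theorem for SOMBRL, this needs no Lyapunov assumption.

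### 5.3 Optimality for stationary kernels

**Assumption 5.8.** The control set is $[0,1]^{d_u}$ with $d_u\ge1$, and $k(z,z')=\int e^{\mathrm i\langle\omega,z-z'\rangle}p(\omega)\,d\omega\not\equiv0$, where:

- $p$ is a nonincreasing function of each $|\omega_i|$;
- $\int\|\omega\|^\eta p(\omega)\,d\omega<\infty$ for some $\eta\in(0,2]$;
- $p(\omega)\le c_p\,p(|\omega_1|\vee1,\dots,|\omega_d|\vee1)$ for some constant $c_p$.

This covers Matérn and squared exponential kernels with arbitrary coordinate lengthscales, and their tensor products.

For $a\in\{1,2,4,\dots\}^d$, write $a_{\rm x}=\prod_{i\le d_x}a_i$ and $a_{\rm u}=\prod_{i>d_x}a_i$. Define
$$\Lambda^0_n=\sup_a\ a_{\rm u}\min\{1,\ n\,a_{\rm x}\,p(a)\},\qquad \Lambda^1_n=\sup_a\ a_{\rm u}\min\{a_{\rm x},\ n\,p(a)\}.$$

Let $\mathfrak R(N,T)$ be the supremum over tasks $(r,\Pi)$ of the minimax expected regret over $f^*$. Here the agent may change its policy during an episode, and regret is $N\sup_\Pi J$ minus the collected reward. Define $\mathfrak R_{\rm avg}(N)$ likewise for the nonepisodic setting.

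**Theorem 5.9 (Minimax regret).** Under Assumptions 5.1, 5.2 and 5.8, for all $N\ge1$ and $T\ge3$,
$$\mathfrak R(N,T)=\tilde\Theta\Big(\sqrt{N\Lambda^0_N}+\sqrt{NT\,\Lambda^1_{NT}}\Big).$$
For all sufficiently large $N$, also $\mathfrak R_{\rm avg}(N)=\tilde\Theta\big(\sqrt{N\Lambda^1_N}\big)$. The hidden factors are powers of the logarithm of the number of steps, and constants depending on the kernel and dimensions.

When $N\ge T\Lambda^1_{NT}$, one policy per episode attains the upper bound. The lower bounds use continuous dynamics and a finite class of continuous policies, and hold even for agents that act outside $\Pi$.

*Proof Sketch:* A dyadic decomposition in frequency gives $D^j_n=\tilde O(\Lambda^j_n)$. For the lower bounds, we hide a good control either at $x_0$ or independently in each of $a_{\rm x}$ state cells.

| Kernel | $\mathfrak R(N,T)$, up to logarithms |
|---|---|
| Squared exponential | $\sqrt{NT}$ |
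| Matérn-$\nu$ | $N^{\frac{\nu+d_u}{2\nu+d_u}}+(NT)^{\frac{\nu+d_u+3d_x/2}{2\nu+d_u+2d_x}}$ |
| Matérn-$\nu_x$ in $x$ times Matérn-$\nu_u$ in $u$ | $(NT)^{\max\left\{\frac{2\nu_x+3d_x}{4\nu_x+4d_x},\ \frac{\nu_u+d_u}{2\nu_u+d_u}\right\}}$ |

For example, take Matérn-$5/2$ with $d_x=3$ and $d_u=1$. Even with the compact-domain estimate $\Gamma_n=\tilde O(n^{4/9})$, the SOMBRL bound grows as $N^{7/6}$ and that of Kakade et al. as $N^{17/18}$. The minimax regret is $(NT)^{2/3}$.

Without resets, only the second Matérn exponent remains. It is strictly smaller than the first when $d_u>2\nu$. In that regime, one long trajectory has polynomially smaller regret than short episodes from a fixed state.

The constant $C$ is exponential in $\kappa d_x$. Exponential growth in $\kappa$ cannot be avoided.

**Proposition 5.10.** If some algorithm satisfies the bound of Theorem 5.5 for every kernel and task with $d_x=1$, then its constant obeys $C\ge e^{\kappa/16}/\operatorname{poly}(\kappa)$ for $\kappa\ge4$.

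## 6 Conclusion

Planning in one mean model with an intrinsic reward is minimax optimal, up to logarithms, in both the number of episodes and the horizon for a broad class of stationary kernels.

The result has limitations. Earlier bounds have polynomial constants and can be smaller when the noise is weak and $NT$ is moderate. MUMBRL needs a global planner, as SOMBRL does, and it needs the subspaces $E_j$. We do not claim that the critical dimensions are sharp for every kernel, and we report no experiments.

## Appendix A: Related Work

**Theoretical results for MBRL** Wang et al. (2024) bound regret by the variance of the return. For rapidly mixing systems, this also gives a leading factor $\sqrt T$. Their algorithm optimizes over models, and their bound multiplies an eluder dimension by a log-covering number. It is therefore analogous to our $\Gamma\sqrt{NT}$ bound, whereas our sharper bounds contain a single dimension under the square root. Relative to Hu and Simchi-Levi (2026a), we add general kernels and policy classes, the sharp horizon dependence, and the nonepisodic setting. They allow unknown rewards and adversarial initial states, which we do not.

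**Approximation and misspecification** For kernel bandits, $\sqrt{\Gamma N}$ is essentially optimal (Ma and Scarlett, 2026). Our smaller rates use the randomness of the state, through a Gelfand width in Definition 5.3. Takemori and Sato (2021) reduce kernel bandits to misspecified linear bandits, where errors can be amplified by $\sqrt D$ (Lattimore et al., 2020). Maran and Szepesvári (2026) reduce this amplification for structured kernels. The preprint *Beyond Least Squares* (arXiv:2612.22499) does so with auxiliary features and weighted ridge regression.

**Borrowed techniques** Objective (2) follows SOMBRL. The potential $\log\det S_l$ is the $D_s$-optimality criterion (Kiefer, 1961). The induction over phases follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022). We also use blocking for mixing processes (Yu, 1994) and the trace exponential method (Ahlswede and Winter, 2002). The lower bound combines hidden bumps (Scarlett et al., 2017) with independent context cells (Rigollet and Zeevi, 2010), in the two regimes identified by Hu and Simchi-Levi (2026a).

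## Appendix B: Proofs

### B.1 Analysis of the multilevel model

By definition, $PL_l\theta=\theta$ and $V_lL_l\theta=S_l\theta\in E$. Hence $L_l\theta$ is $V_l$-orthogonal to $E^\perp$, and every $h$ with $Ph=\theta$ satisfies
$$\|h\|_{V_l}^2=\|\theta\|_{S_l}^2+\|h-L_l\theta\|_{V_l}^2.\tag{4}$$
In particular, $\|\theta\|_{S_l}=\|L_l\theta\|_{V_l}=\min_{Ph=\theta}\|h\|_{V_l}$. A dataset has at most $n_1$ points, and $1+\kappa n_1\le2^\iota$. Therefore
$$I\preceq S_0\preceq\dots\preceq S_\iota\preceq2^\iota I,\qquad \|P^\perp L_l\theta\|^2\le2^{-l}\|\theta\|_{S_l}^2,\qquad s_l(v)=\sup_{\|\theta\|_{S_l}\le1}\langle v,L_l\theta\rangle\le\|v\|.\tag{5}$$

**Lemma B.1 (Calibration).** Let $E=E_j$, let the inputs be fixed, and let $y=Xf+w$ with $\|f\|\le1$ and $w\sim\mathcal N(0,I)$. With probability at least $1-e^{-2\iota}/d_x$,
$$|\hat f(z)-f(z)|\le C\sqrt{H_j}\,s(z)+\zeta(z)\quad\text{for all }z,$$
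for a function $\zeta$ with $\|\zeta\|_{(j)}^2\le CG_j/n_j$.

*Proof.* Put $\theta=Pf$. Then $PV_l^{-1}X^*y=\theta+\beta_l+\nu_l$, where
$$\beta_l=-PV_l^{-1}(P+2^lP^\perp)f,\qquad \nu_l=PV_l^{-1}X^*w.$$
Telescoping gives $\hat f-f=L_0\beta_0+g+\xi$, with
$$g=L_\iota\theta-f+\sum_{l\ge1}(L_l-L_{l-1})\beta_l,\qquad \xi=\sum_{l\ge0}(L_l-L_{l-1})\nu_l.$$

*Bias.* By (4) and $V_l\succeq P+2^lP^\perp$,
$$\|\beta_l\|_{S_l}^2\le\|(P+2^lP^\perp)f\|^2_{V_l^{-1}}\le2^l.$$
Thus $|(L_0\beta_0)(z)|\le s_0(z)$. Since $PL_l=I$ on $E$ for $l\ge0$, we have $g\in E^\perp$. By (5),
$$\|P^\perp L_l\beta_l\|\le1,\qquad\|P^\perp L_{l-1}\beta_l\|\le\sqrt2,\qquad\|P^\perp L_\iota\theta\|\le1.$$
So $\|g\|\le3\iota+2$, and Definition 5.3 gives $\|g\|_{(j)}^2\le C\iota^2D_j/n_j$.

*Noise.* Each $\nu_l$ is centered Gaussian with covariance $PV_l^{-1}X^*XV_l^{-1}|_E\preceq S_l^{-1}$. By (5), with $s_{-1}=0$,
$$\|(L_l-L_{l-1})^*v\|_{S_l^{-1}}\le s_l(v)+s_{l-1}(v).$$
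Hence $\langle\xi,v\rangle$ is Gaussian with standard deviation at most $2s(v)$. Also $|\langle\xi,v\rangle|\le2s(v)\max_l\|\nu_l\|_{S_l}$. Gaussian concentration in dimension at most $D_j$ gives, with half the allowed failure probability,
$$|\langle\xi,v\rangle|\le C\sqrt{D_j+\iota}\;s(v)\quad\text{for all }v\in\mathcal H.\tag{6}$$
If $D_j\le h_{n_j}$, take $\zeta=|g|$.

Otherwise, a union bound gives $|\langle\xi,c\rangle|\le C\sqrt{H_j}\,s(c)$ for all $c\in\mathcal C$. Choose $c$ nearest to $\varphi(z)$ and apply (6) to $\varphi(z)-c$. Since $s$ is a seminorm bounded by $(\iota+1)\|\cdot\|$, the claim holds with
$$\zeta=|g|+C\iota\sqrt{D_j+\iota}\,\operatorname{dist}(\varphi(\cdot),\mathcal C).\qquad\square$$

**Lemma B.2 (Potential).** Suppose that inputs arrive in batches $\mathcal B_i$ with $\|\sum_{z\in\mathcal B_i}P^\perp\varphi(z)\otimes P^\perp\varphi(z)\|\le\varpi$. Let $s^{(i)}$ be computed before batch $i$. Then
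$$\sum_i\min\Big\{1,\sum_{z\in\mathcal B_i}s^{(i)}(z)^2\Big\}\le(2+\varpi)(\iota+1)^3\dim E.$$

*Proof.* Fix a level $l$ and a batch with evaluation operator $X'$. Let $S_l'$ be the updated operator. Put $Z=S_l^{1/2}PV_l^{-1}X'^*$ and $\varsigma=\|Z\|_F^2=\sum_zs_l(z)^2$. Woodbury's identity gives
$$S_l^{1/2}S_l'^{-1}S_l^{1/2}=I-Z(I+X'V_l^{-1}X'^*)^{-1}Z^*.$$
By (4), $V_l\succeq I$ and duality, $\|v\|^2_{V_l^{-1}}\le s_l(v)^2+\|P^\perp v\|^2$. So $\|X'V_l^{-1}X'^*\|\le\varsigma+\varpi$. Using $-\log\det(I-A)\ge\operatorname{tr}A$,
$$\log\frac{\det S_l'}{\det S_l}\ge\frac{\varsigma}{1+\varpi+\varsigma}\ge\frac{\min\{1,\varsigma\}}{2+\varpi}.$$
By (5), these increments sum to at most $\iota\dim E$. Sum over levels and use $s^2\le(\iota+1)\sum_ls_l^2$. $\square$

### B.2 Consequences of the process noise

Any two laws $\mathcal N(y,I)$ with $y\in Y$ are within total variation $1-\alpha$. Hence, for every policy and every $Y$-valued dynamics, one step contracts the total variation between state laws by the factor $1-\alpha$.

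For a $Y$-valued model $\mu$ and a bonus $b$ with values in $[0,1]$, define on the true system
$$\bar J=\frac JT,\qquad W(\pi)=\frac1T\sum_{t<T}\mathbb E_\pi\|f^*(z_t)-\mu(z_t)\|,\qquad Q_\pi(b)=\frac{\mathbb E_\pi b(z_0)}{T^2}+\frac1T\sum_{t=1}^{T-1}\mathbb E_\pi b(z_t).$$
Let $\hat J$ and $\hat Q$ be the analogues of $\bar J$ and $Q$ under $\mu$. Then $F_i(\pi)=\hat J(\pi)+\hat Q_\pi(b_i)/\epsilon$.

**Lemma B.3 (Simulation).** For every policy, $|\bar J-\hat J|\le W/\alpha$. With $q=\min\{Q,\hat Q\}$,
$$\max\{Q,\hat Q\}\le2q+CW^4\qquad\text{and}\qquad\max\{Q,\hat Q\}\le Cq^{3/4}.$$

*Proof.* Let $e_t=\mathbb E_\pi\|f^*(z_t)-\mu(z_t)\|$, and let $\mathrm{tv}_t$ be the total variation between the two laws of $z_t$. Then $\mathrm{tv}_0=0$ and $\mathrm{tv}_{t+1}\le(1-\alpha)\mathrm{tv}_t+e_t$. Thus $\frac1T\sum_{t<T}\mathrm{tv}_t\le W/\alpha$, which proves the first claim.

Let $\bar b(x)$ be the bonus for $t\ge1$, averaged over $u\sim\pi(x)$, and put $g(y)=\mathbb E_{\mathcal N(y,I)}\bar b$. Let $y_*$ minimize $g$ on $Y$, and let $\ell_y$ be the density of $\mathcal N(y,I)$ relative to $\mathcal N(y_*,I)$. Under $\mathcal N(y_*,I)$, the fourth moments of $\ell_y(x)$ and $\|x-y\|\ell_y(x)$ are at most $C$. Since $0\le\bar b\le1$, Hölder's inequality gives
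$$g(y)+\|\nabla g(y)\|\le Cg(y_*)^{3/4}\qquad(y\in Y).$$
At time $t\ge1$, the two expected bonuses are $\mathbb E_{\pi}g(f^*(z_{t-1}))$ and $\mathbb E_{\pi,\mu}g(\mu(z_{t-1}))$. Both are at least $g(y_*)$, so $g(y_*)\le2q$. They differ by at most $Cg(y_*)^{3/4}(e_{t-1}+\mathrm{tv}_{t-1})$. The terms at time $0$ coincide. Therefore
$$|Q-\hat Q|\le CWq^{3/4}.$$
Young's inequality gives the second claim. The third follows from $W\le C$ and $q\le1$. $\square$

### B.3 Analysis for the finite horizon case

Let $W_m$ denote $W$ for the model fitted at the end of phase $m$.

**Lemma B.4 (One phase).** Suppose $\epsilon\le1$ in phase $m$. Conditionally on earlier phases, the following hold with probability at least $1-\delta/(2n_1)$.

(a) For all $\pi$, $W_m(\pi)^2\le C_0\big(Q_\pi(b_{i^*})+\epsilon^2\big)$, where $C_0$ depends only on $\kappa$ and $d_x$.

(b) There is a set $\mathcal I$ containing all but $Cn\epsilon$ episodes of the phase with $\sum_{i\in\mathcal I}Q_{\pi_i}(b_i)\le Cn\epsilon^2$.

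*Proof. Step 1: decoupling.* Both statements depend only on the record of offsets and stored transitions. Define an ideal record as follows. Given $\pi_i$ and the offset, draw the stored inputs independently, each from the law of $z_t$ under $\pi_i$. Label each input $z$ by $f^*(z)$ plus fresh Gaussian noise.

Reveal the real and ideal records one entry at a time. Offsets, labels and the first stored input of each episode have the same conditional laws. Each other real input is generated by $\tau-1$ transitions from the preceding label. By contraction, its conditional law is within $(1-\alpha)^{\tau-1}\le e^{-3\iota}$ of the ideal one. The two records are thus within total variation $n_1e^{-3\iota}\le e^{-2\iota}$, and we work with the ideal record.

*Step 2: calibration.* The policies and $i^*$ depend on the record only through its inputs and offsets. In the ideal record, the label noise is therefore independent of all inputs and of $i^*$. Apply Lemma B.1 to each coordinate of each dataset. After clipping, each squared coordinate error is at most $C(b_{i^*}+\zeta^2)$. By Cauchy–Schwarz,
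$$W_m^2\le2Q_\pi(\|f^*-\mu\|^2)\le C\Big(Q_\pi(b_{i^*})+\frac{G_0}{nT^2}+\frac{G_1}{nT}\Big).$$
With (3), this proves (a).

*Step 3: the hypothesis of Lemma B.2.* A batch of dataset $0$ has at most one point, so $\varpi=\kappa$ suffices.

A batch of dataset $1$ gives at most $T$ independent operators $U=\kappa^{-1}P^\perp\varphi(z)\otimes P^\perp\varphi(z)$. They satisfy $\operatorname{tr}U\le1$ and $e^U\preceq I+2U$. The law of each state is a mixture of laws $\mathcal N(y,I)$ with $y\in Y$, and $D_1/n\le\epsilon\le1$. Hence $\mathbb EU\preceq(D_1/n_1)I\preceq I/T$.

Let $A$ be the sum of the preceding operators in the batch, and put $\Psi(A)=\operatorname{tr}(e^A-I)$. The Golden–Thompson inequality $\operatorname{tr}e^{A+U}\le\operatorname{tr}(e^Ae^U)$, applied on the finite-dimensional span of the ranges, gives
$$\mathbb E[\Psi(A+U)\mid A]\le(1+2/T)\Psi(A)+2.$$
So $\mathbb E\Psi\le2e^2T$ for the whole batch. Markov's inequality and a union bound give $\varpi=C\iota$ for all batches, with failure probability at most $e^{-2\iota}$.

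*Step 4: expected bonuses.* Fix a dataset $j$. Let $p_i^j$ be the sum of $\mathbb E_{\pi_i}b_i(z_t)$ over the times belonging to it. Let $Z_i=\min\{1,\sum_{z\in\mathcal B_i}b_i(z)\}$. Lemma B.2 gives $\sum_iZ_i\le C\iota^4H_jD_j$.

For any variable $Z\in[0,1]$, we have $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Applying this successively to the $Z_i$ gives, with failure probability at most $e^{-2\iota}$,
$$\sum_i\mathbb E[Z_i\mid\text{past}]\le2\sum_iZ_i+4\iota.$$
Next, let $p_{i,o}$ be the part of $p_i^j$ from times congruent to $o$. The same inequality, applied to the independent bonuses in a batch, gives
$$\mathbb E[Z_i\mid\text{past},o]\ge1-e^{-p_{i,o}/2}\ge\tfrac13\min\{1,p_{i,o}\}.$$
Averaging over $o$ yields $\mathbb E[Z_i\mid\text{past}]\ge\min\{1,p_i^j\}/(3\tau)$. Thus
$$\sum_i\min\{1,p_i^j\}\le CG_j.$$
Take $\mathcal I=\{i:p_i^1\le1\}$. It omits at most $CG_1\le Cn\epsilon$ episodes. Since $p_i^0\le1$ and $Q_{\pi_i}(b_i)=p_i^0/T^2+p_i^1/T$, statement (b) follows from (3).

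The total failure probability is at most $6e^{-2\iota}\le\delta/(2n_1)$. $\square$

**Proof of Theorem 5.5.** Since $n_1\ge2^{m-1}$, Lemma B.4 holds in all applicable phases with probability at least $1-\delta$. Work on this event. Write $\epsilon_m$ for $\epsilon$ in phase $m$. Then $\epsilon_1\ge1$, and $\epsilon_{m-1}\le2\epsilon_m$ because the $G_j$ are nondecreasing. Put $\bar J^*=\sup_\Pi\bar J$ and $\Delta=\bar J^*-\bar J$.

*A crude bound.* We first show that
$$W_m(\pi)^2\le C\epsilon_m^{3/4}\quad\text{for all }m\ge1,\ \pi\in\Pi.\tag{7}$$
Since $W_m\le C$, we may assume that $\epsilon$ is below a small constant, so that $|\mathcal I|\ge n/2$. Some episode then has $Q_{\pi_i}(b_i)\le C\epsilon^2$. By Lemma B.3, $\hat Q_{\pi_i}(b_i)\le C\epsilon^{3/2}$, so $F_{i^*}(\pi_{i^*})\le F_i(\pi_i)\le C$. Near-optimality of $\pi_{i^*}$ gives $\hat Q_\pi(b_{i^*})\le C\epsilon$ for all $\pi\in\Pi$. Lemmas B.3 and B.4(a) now give (7).

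*The induction.* Let $A=3C_0$. We claim that, for a constant $K$,
$$W_m(\pi)^2\le K\epsilon_m^2+A\epsilon_m\Delta(\pi)\quad\text{for all }m\ge1,\ \pi\in\Pi.\tag{8}$$
We will choose a small constant $\epsilon_*<1$ first and $K$ afterwards. Until then, $C$ depends on neither. If $\epsilon_m>\epsilon_*$, and in particular if $m=1$, then (8) holds whenever $K\ge C/\epsilon_*^2$.

Suppose $\epsilon=\epsilon_m\le\epsilon_*$, so that $|\mathcal I|\ge n/2$. The model used in phase $m$ satisfies
$$W^2\le4K\epsilon^2+2A\epsilon\Delta\qquad\text{and}\qquad W^2\le C\epsilon^{3/4}.$$
For small $\epsilon_*$, it follows that
$$\frac W\alpha+\frac{CW^4}\epsilon\le C\sqrt K\epsilon+C\sqrt{A\epsilon\Delta}+C\epsilon_*^{3/4}(K\epsilon+A\Delta)\le\frac\Delta2+K'\epsilon,$$
where $K'=C(\sqrt K+A+\epsilon_*^{3/4}K)$. By Lemma B.3, for all $i$ and $\pi\in\Pi$,
$$\bar J^*-\tfrac32\Delta(\pi)-K'\epsilon+\frac{Q_\pi(b_i)}{2\epsilon}\ \le\ F_i(\pi)\ \le\ \bar J^*-\tfrac12\Delta(\pi)+K'\epsilon+\frac{2Q_\pi(b_i)}\epsilon.\tag{9}$$
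The left inequality, applied to policies with $\Delta\to0$, gives $F_i(\pi_i)\ge\bar J^*-(K'+1)\epsilon$. Averaging the right inequality at $\pi_i$ over $\mathcal I$ then gives
$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\Delta(\pi_i)\le(4K'+C)\epsilon,\qquad F_{i^*}(\pi_{i^*})\le\bar J^*+(K'+C)\epsilon.\tag{10}$$
Combine the second bound with $F_{i^*}(\pi)\le F_{i^*}(\pi_{i^*})+\epsilon$ and the left side of (9):
$$Q_\pi(b_{i^*})\le3\epsilon\Delta(\pi)+(4K'+C)\epsilon^2.$$
By Lemma B.4(a), (8) follows if $C_0(4K'+C)\le K$. Choose $\epsilon_*$ so that the term linear in $K$ on the left is at most $K/2$, and then take $K$ large. This closes the induction.

*Summation.* By (10) and Lemma B.4(b), every phase satisfies
$$\sum_{i\le n}\Delta(\pi_i)\le Cn\epsilon.\tag{11}$$
For $\epsilon>\epsilon_*$, this holds because $\Delta\le1$. The regret of a phase is therefore at most $C(\sqrt{nG_0}+\sqrt{nTG_1}+TG_1)$. Every phase started by episode $N$ has $n\le N$. Summing over these dyadic values of $n$ proves the theorem. $\square$

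### B.4 Analysis for the nonepisodic case

**Algorithm.** Use only dataset $1$. In phase $m$, put $n_1=2^{m-1}$ and $\epsilon=\sqrt{G_1/n_1}$. Let $T$ be the largest power of two not exceeding $\max\{1,1/\epsilon\}$, and put $n=n_1/T$.

The phase has $n$ blocks. In block $i$, the policy $\pi_i$ maximizes, to within $\epsilon$, the long-run average of $r+b_i/\epsilon$ under $\mu$. This average plays the role of $F_i$. Run the policy for $\tau$ discarded steps, and then for $T$ steps that are subsampled as before. After any reset, insert another $\tau$ discarded steps. Refit as in Section 4.

**Proof of Theorem 5.7.** By contraction, each policy has a unique stationary law under $f^*$, and also under $\mu$. Redefine $\bar J$, $W$ and $Q$ as the stationary expectations of $r$, $\|f^*-\mu\|$ and $b$, and likewise $\hat J$ and $\hat Q$. These do not depend on $T$. The preceding arguments carry over as follows.

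- In Lemma B.3, the recursion becomes $\mathrm{tv}\le(1-\alpha)\mathrm{tv}+W$. The rest is unchanged.
- In Lemma B.4, the ideal inputs are i.i.d. from the stationary law of $\pi_i$. Each real input follows at least $\tau-1$ transitions under $\pi_i$ since the last label or reset, so Step 1 applies. Steps 2–4 need only $G_1/n_1\le\epsilon^2$ and $G_1/n\le\epsilon$. Both hold when $\epsilon\le1$.
- We still have $\epsilon_1\ge1$ and $\epsilon_{m-1}\le2\epsilon_m$, so the induction gives (11).

It remains to pass to realized rewards. The bias function
$$\beta^\pi(x)=\sum_{t\ge0}\big(\mathbb E_\pi[r(z_t)\mid x_0=x]-J_{\rm avg}(\pi)\big)$$
is bounded by $1/\alpha$. While $\pi$ runs,
$$J_{\rm avg}(\pi)-r(z_t)+\beta^\pi(x_t)-\beta^\pi(x_{t+1})$$
is a bounded martingale difference. By Azuma's inequality and a union bound, these differences sum to at most $C\sqrt{N\iota}$ for all $N$, with probability at least $1-\delta$.

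The discarded steps and the telescoping bias terms cost at most $C\iota$ per block or reset. Since $n\le2\sqrt{n_1G_1}$, a phase costs at most $Cn_1\epsilon+C\iota n\le C\iota\sqrt{n_1G_1}$, apart from resets. Sum over dyadic $n_1\le N$. $\square$

### B.5 Bounds on the critical dimensions

**Proof of Lemma 5.4.** Choose $n$ inputs successively, each attaining at least half the supremum of the current posterior variance. Let $A=\sum_i\varphi(z_i)\otimes\varphi(z_i)$ and $v=\sup_z\|\varphi(z)\|^2_{(I+A)^{-1}}\le\kappa$. Posterior variances decrease, so
$$2\Gamma_n\ge\log\det(I+A)\ge n\log(1+v/2)\ge\frac{nv}{3\kappa}.$$
Let $E$ be spanned by the eigenvectors of $A$ with eigenvalue at least $1$. Then $\dim E\le2\Gamma_n/\log2$. For a unit vector $g\perp E$,
$$g(z)^2\le v\|g\|_{I+A}^2\le2v\le12\kappa\Gamma_n/n.$$
This proves the first claim.

For the second, choose $\varrho=C\sqrt{\log2n}$ so that every $\mathcal N(y,I)$ with $y\in Y$ has mass at most $1/(8\kappa n)$ outside $[-\varrho,\varrho]^{d_x}$. Let $\mathcal C$ be the image under $\varphi$ of a net of $(\{x_0\}\cup[-\varrho,\varrho]^{d_x})\times\mathcal U$ with polynomially small mesh. $\square$

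From here on, constants may also depend on $p$ and $d$. Under Assumption 5.8, each $g\in\mathcal H$ has a minimal-norm extension $g(z)=\int e^{\mathrm i\langle\omega,z\rangle}\hat g(\omega)\,d\omega$. The extension is linear in $g$, and $\|g\|^2=\int|\hat g|^2/p$.

Monotonicity gives $a_{\rm x}a_{\rm u}p(a)\le\kappa$. The moment condition makes $\varphi$ Hölder continuous. The last condition gives $p(1,\dots,1)>0$, so $\Lambda^j_n$ is bounded below by a positive constant.

**Lemma B.5.** Under Assumption 5.8, $D_n^j\le C\Lambda_n^j\log^{3d}(2n)$.

*Proof.* Let $\|g\|\le1$. Partition frequency space into the blocks $\prod_iI(a_i)$, where $I(1)=\{|\omega|<2\}$ and $I(a)=\{a\le|\omega|<2a\}$ for $a\ge2$. Let $g_a$ be the part of $g$ in block $a$.

On this block $p\le c_pp(a)$. Cauchy–Schwarz in all frequencies gives the first two bounds below. Cauchy–Schwarz in the control frequencies, followed by Plancherel in $x$, gives the third:
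$$\|\hat g_a\|_{L^1}\le\sqrt\kappa,\qquad\|g_a\|_{(0)}^2\le Ca_{\rm x}a_{\rm u}p(a),\qquad\|g_a\|_{(1)}^2\le\int\sup_u g_a(x,u)^2\,dx\le Ca_{\rm u}p(a).$$
The blocks with $\max_ia_i>n^{1/\eta}$ have total spectral mass at most $C/n$. Their sum is therefore uniformly at most $C/\sqrt n$. There remain $O(\log^d2n)$ blocks.

Call a block *heavy* if $na_{\rm x}p(a)\ge1$ (for $j=0$) or $np(a)\ge a_{\rm x}$ (for $j=1$). Every other block satisfies $\|g_a\|_{(j)}^2\le C\Lambda_n^j/n$.

For a heavy block, place a grid with spacing $1/(2da_i)$ in coordinate $i$. Use the set $\{x_0\}\times\mathcal U$ if $j=0$, and $[-\varrho,\varrho]^{d_x}\times\mathcal U$ if $j=1$. Heaviness implies that the grid has at most $C\varrho^{d_x}\Lambda_n^j$ points.

Require all derivatives of $g_a$ of order below $q=\lceil\log_2n\rceil+1$ to vanish on the grid. For a point $z$ of the gridded set and its nearest grid point $z'$, we have $|\langle\omega,z-z'\rangle|\le1$ on the block. Taylor's formula then gives $|g_a(z)|\le\sqrt\kappa/q!\le\sqrt\kappa/n$. With the choice of $\varrho$, this yields $\|g_a\|_{(j)}^2\le C/n$.

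In total we have imposed at most $C\Lambda^j_n\log^{3d}(2n)$ bounded linear conditions on $g$. Let $E$ be the span of their representers. For $g\perp E$, the triangle inequality gives $\|g\|_{(j)}^2\le C\Lambda_n^j\log^{2d}(2n)/n$. $\square$

**Upper bounds in Theorem 5.9.** Take $\delta$ to be the reciprocal of the number of steps, and use Lemmas 5.4 and B.5. Theorem 5.7 gives the nonepisodic bound.

If $N\ge T\Lambda^1_{NT}$, then $T\Lambda^1_{NT}\le\sqrt{NT\Lambda^1_{NT}}$, and Theorem 5.5 suffices.

Otherwise, run the nonepisodic algorithm for $NT$ steps, with $N$ resets. Contraction gives $J(\pi)\le TJ_{\rm avg}(\pi)+1/\alpha$. The regret is thus $\tilde O\big(\sqrt{NT\Lambda^1_{NT}}+N\big)$, and $N\le\sqrt{NT\Lambda^1_{NT}}$ in this case. $\square$

**The examples.** For the squared exponential kernel, both $\Lambda_n^j$ are polylogarithmic.

For Matérn-$\nu$, $p(a)\asymp\|a\|_\infty^{-2\nu-d}$, so it suffices to take all $a_i$ equal. Balancing the two terms in each minimum gives
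$$\Lambda_n^0\asymp n^{d_u/(2\nu+d_u)},\qquad\Lambda_n^1\asymp n^{d/(2\nu+d+d_x)}.$$

For the product kernel, take the $a_i$ equal within each group. Then $p(a)\asymp a_{\rm x}^{-1-2\nu_x/d_x}a_{\rm u}^{-1-2\nu_u/d_u}$. Put $\vartheta=\max\{\frac{d_x}{2\nu_x+2d_x},\frac{d_u}{2\nu_u+d_u}\}$. The inequality $\min\{1,y\}\le y^\vartheta$ gives $\Lambda^0_n,\Lambda^1_n\le Cn^\vartheta$. Taking $a_{\rm x}=1$ or $a_{\rm u}=1$ and balancing shows that $\Lambda^1_n\asymp n^\vartheta$.

### B.6 Lower bounds

**Lower bounds in Theorem 5.9.** Fix $a$ with $p(a)>0$, and write $a_i'=a_{d_x+i}$.

*Construction.* Let $\psi(y)=(\sin(y/4)/(y/4))^2$, whose spectrum lies in $[-\frac12,\frac12]$. For $\mathsf k\in\prod_i\{0,\dots,a_i'-1\}$, put
$$\chi_{\mathsf k}(u)=\sin\Big(\frac{a_1'u_1-\mathsf k_1-1/2}2\Big)\prod_i\psi(a_i'u_i-\mathsf k_i).$$
On $\mathcal U$, each $\chi_{\mathsf k}$ takes a value above $1/5$ and a value below $-1/5$. We use one of two families of $M$ state cells.

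- *Spread case:* $\psi_c(x)=\prod_i\psi(a_ix_i-c_i)$ for $c\in\prod_{i\le d_x}\{0,\dots,a_i-1\}$. Put $M=a_{\rm x}$ and $n=NT$.
- *Point case,* used only if $T\le a_{\rm x}$: one cell $\psi_c(x)=\prod_i\psi(a_i(x_i-x_{0,i}))$. Put $M=1$ and $n=N$.

In both cases,
$$\sum_c\psi_c\le C,\qquad\sum_{\mathsf k}\chi_{\mathsf k}^2\le C,\qquad\int\psi_c\le\frac C{a_{\rm x}},\qquad\int\chi_{\mathsf k}^2\le\frac C{a_{\rm u}}.$$
Let $v=(\varsigma_c,\mathsf k_c)_c$ consist of independent uniform signs and indices. For a small constant $c_0$, set
$$f_v(x,u)=\epsilon\sum_c\varsigma_c\psi_c(x)\chi_{\mathsf k_c}(u),\qquad\epsilon^2=c_0a_{\rm u}\min\Big\{\frac Mn,\frac{a_{\rm x}p(a)}M\Big\}\le c_0\kappa.$$
The spectrum of $f_v$ lies in $\prod_i[-a_i,a_i]$, where $p\ge p(a)$. Therefore
$$\|f_v\|^2\le\frac{C\|f_v\|_{L^2}^2}{p(a)}\le\frac{C\epsilon^2M}{a_{\rm x}a_{\rm u}p(a)}\le1.$$
Take $f^*=(f_v,0,\dots,0)$, and let $r$ indicate that the first state coordinate is positive.

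Put $\rho_0=\delta_{x_0}$ and $\rho_t=\mathcal N(0,I)$ for $t\ge1$. By the Lusin and Tietze theorems, there is a continuous policy $\pi_v$ with
$$\int f_v(x,\pi_v(x))\,d\rho_t\ge\int\max_uf_v\,d\rho_t-\epsilon^2/T\quad\text{for all }t.$$
Let $\Pi$ consist of all the $\pi_v$.

*Linearization.* Consider any agent. Let $\pi_{i,t}(du\mid x)$ be its decision rule at time $t$ of episode $i$, given the history before $x_t$. Put $\ell_{i,t}=\iint f_v\,d\pi_{i,t}\,d\rho_t$. The expected reward at time $t+1$ is
$$\mathbb E\,\Phi(f_v(z_t))=\tfrac12+\frac{\mathbb E\ell_{i,t}}{\sqrt{2\pi}}+\begin{cases}O(\epsilon^2),&t=0,\\O(\epsilon^2M/a_{\rm x}),&t\ge1.\end{cases}$$
This uses Taylor's formula for $\Phi$ and $|f_v|\le C\epsilon$. For $t\ge1$, it also uses that $\int\sup_u|f_v|\,dx\le C\epsilon M/a_{\rm x}$, and that the conditional density of $x_t$ is uniformly within $C\epsilon$ of the standard Gaussian density.

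The same expansion applies to $\pi_v$. Since $N(1+TM/a_{\rm x})\le2n$,
$$\sqrt{2\pi}\,\mathbb ER_N\ge\sum_{i\le N}\sum_{t\le T-2}\mathbb E\Big[\int\max_uf_v\,d\rho_t-\ell_{i,t}\Big]-Cn\epsilon^2.\tag{12}$$
From now on, expectations include $v$. Every summand is nonnegative. Keep those with $t\ge1$ in the spread case, and those with $t=0$ in the point case. At least $n/3$ remain.

*The benchmark.* Fix $x\in[0,1]^{d_x}$ in the spread case, or $x=x_0$ in the point case. Some cell has $\psi_c(x)\ge2^{-d_x}$. Choose $u$, as a function of $(\varsigma_c,\mathsf k_c)$ alone, with $\varsigma_c\chi_{\mathsf k_c}(u)\ge1/5$. The other cells contribute zero in expectation, since their signs are independent. At every other $x$, $\mathbb E\max_uf_v\ge0$. Thus
$$\mathbb E\int\max_uf_v\,d\rho_t\ge c_1\epsilon,$$
where $c_1>0$ does not depend on $c_0$.

*The agent.* Write $\ell_{i,t}=\epsilon\sum_cZ_c$, where $Z_c$ is the contribution of cell $c$. Then $|Z_c|\le C/M$. Let $\mathbb P_v$ be the law of the interaction, and $\mathbb P_{v\setminus c}$ its law when cell $c$ is deleted from $f_v$.

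The second law does not depend on $(\varsigma_c,\mathsf k_c)$. Under it, $Z_c$ has mean zero after averaging over $\varsigma_c$. The chain rule for relative entropy, averaged over $\mathsf k_c$ and $c$, gives
$$\frac1M\sum_c\mathbb E_v\operatorname{KL}(\mathbb P_{v\setminus c}\|\mathbb P_v)=\frac{\epsilon^2}{2M}\sum_c\mathbb E_v\mathbb E_{\mathbb P_{v\setminus c}}\sum_{i,t}\psi_c(x_{i,t})^2\chi_{\mathsf k_c}(u_{i,t})^2\le\frac{C\epsilon^2}{a_{\rm u}}\Big(\frac NM+\frac{NT}{a_{\rm x}}\Big)\le Cc_0.$$
The Pinsker and Jensen inequalities yield $\mathbb E\ell_{i,t}\le C\sqrt{c_0}\,\epsilon$.

*Conclusion.* For small $c_0$, (12) is at least a constant times $n\epsilon$. Up to constants, the spread and point cases give
$$\sqrt{NT\,a_{\rm u}\min\{a_{\rm x},NTp(a)\}}\qquad\text{and}\qquad\sqrt{N\,a_{\rm u}\min\{1,Na_{\rm x}p(a)\}}.$$
If $T>a_{\rm x}$, the first expression dominates the second. Both are therefore lower bounds for every $a$, and we take the supremum.

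For the nonepisodic setting, use the spread case with a single episode. The linearization also holds under the stationary law of $\pi_v$, so (12) holds up to an additive constant from the first two rewards. Since $\Lambda^1_N$ is bounded below, this constant is negligible for large $N$. $\square$

**Proof of Proposition 5.10.** Let $F=\sqrt\kappa/2$, $x_0=0$ and $\mathcal U=[-1,1]$. Use the rank-two kernel with features $(2F\operatorname{sign}x,\ u\mathbf 1\{x=0\})$, so that $D^j_n\le2$. Let $r=\mathbf 1\{x>0\}$, and let $\Pi$ consist of the constant controls $\pm1$. Consider
$$f^*(x,u)=F\operatorname{sign}x+\theta u\mathbf 1\{x=0\},\qquad\theta=\pm\frac1{2\sqrt N}.$$
Both functions have norm at most $1$. For $t\ge1$,
$$\mathbb E\operatorname{sign}x_t=(2\Phi(\theta u_0)-1)(1-2\Phi(-F))^{t-1}.$$
Take $N=T=\lceil e^{\kappa/8}\rceil$. Since $2\Phi(-F)\le e^{-\kappa/8}$, the wrong control loses at least $cT/\sqrt N$ per episode, for an absolute $c>0$.

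The laws of the interaction under the two signs have relative entropy at most $1/2$, hence total variation at most $1/2$. Every agent therefore has expected regret at least $cT^{3/2}/4$ for one sign. The bound of Theorem 5.5, with $\delta=1/N$, gives expected regret at most $(C\operatorname{poly}(\kappa)+1)T$. Comparing the two proves the claim for large $\kappa$.

For bounded $\kappa$, the first episode alone costs a positive constant with probability at least $1/2$ under one sign. Taking $\delta=1/4$ bounds $C$ below by a positive constant. $\square$
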